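# A Sharp Dimension Threshold for Estimating the Genetic $R^2$ from Family Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent genetic regression asks how much of the genetic variation in one trait is explained by the genetic variation in many others. The answer, the genetic $R^2$, depends on the inverse of the covariance matrix of a vector that is never observed. We determine how many traits a family study of $n$ subjects can support before this quantity ceases to be estimable at the rate $n^{-1/2}$. For any replicated pedigree and any well-conditioned Gaussian variance components, the boundary is set by one index $\rho$, computed from the Cramér–Rao bound for the genetic covariance matrix. If $\rho<1$, an adjusted Haseman–Elston estimator attains the parametric rate, even with a number of traits proportional to $n$. If $\rho>1$, every estimator is slower by a power of $n$ on every fixed neighborhood of the parameter. For proportional covariance matrices, the critical number of traits is $2Z^2$, where $Z$ is the genetic variance of a single trait divided by its standard error. In general the threshold depends on the whole spectrum of heritabilities.

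## 1 Introduction

Twin and family studies now measure thousands of traits per subject, and interest has moved from the heritability of each trait to the genetic relationships among them. Motwani et al. (2025) proposed regressing the latent genetic component of a functional brain connection on the latent genetic components of all structural connections. The proportion of variance explained, the genetic $R^2$, summarizes how tightly genes couple structure and function.

In ordinary Gaussian regression, the adjusted $R^2$ is accurate to order $n^{-1/2}$ whenever the ratio of predictors to observations stays below one. It requires no sparsity, and it works although the coefficient vector cannot be estimated consistently. The adjustment counts degrees of freedom. In a genetic regression it is unclear what to count: predictors and response are both latent, and the unbiased covariance estimate is an indefinite quadratic form in the data.

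We ask whether an adjusted genetic $R^2$ exists, and for how many traits. We construct one and show that no estimator has a wider range of root-$n$ accuracy.

### 1.1 Motivating data and estimand

Motwani et al. (2025) analyze 955 participants of the Human Connectome Project (HCP). Their 68 brain regions give 2,278 distinct structural connections. They fit regularized predictors and report a largest held-out genetic $R^2$ of 0.34.

A held-out value describes the fitted predictor, so it reflects the training sample size as well as the biology. The strength of the coupling itself is the $R^2$ of the best linear predictor. Motwani et al. (2025) use this oracle value as the benchmark in their simulations, where it is known. It is our estimand.

### 1.2 Related literature

In evolutionary genetics, one minus the genetic $R^2$ is called the autonomy of a trait (Hansen and Houle 2008). It can be estimated by plugging in a genetic covariance estimate. Motwani et al. (2025) prove that their truncated (mvHE) and constrained (mvREHE) Haseman–Elston estimators are consistent when the number of traits is fixed.

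When the number of traits is proportional to $n$, the eigenvalues of moment and REML estimates are badly biased (Fan and Johnstone 2019; Pavlyshyn et al. 2022). Johnstone et al. (2026) obtain asymptotically normal estimates under a parametric model for the spectra, and Xie and Johnstone (2026) develop nonparametric shrinkage for Frobenius loss. These works target the spectrum or the whole matrix. We know of no root-$n$ estimator for an entry of the inverse of an unstructured variance component in this regime, and of no corresponding lower bound.

The closest methods concern directly observed vectors. Koltchinskii (2021) and Chang and Kuchibhotla (2026) estimate smooth functionals at the parametric rate in dimension $o(n)$. Chen et al. (2024) allow proportional dimension with an unknown Gaussian design, provided that its sample covariance is invertible. Verzelen and Gassiat (2018) and Kong and Valiant (2018) study when explained variance can be estimated consistently.

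We take from Kong and Valiant (2018) the idea of approximating the inverse by a polynomial and estimating each power without bias. It is related to the higher-order influence functions of Robins et al. (2008). Their error bound carries a factor $k^{O(k)}$ at degree $k$, whereas locating a threshold requires the exact exponential growth rate.

Our lower bound combines the inequalities of Bhattacharyya (1946) with the observation of Hodges and Lehmann (1951) that a bounded bias cannot keep a large derivative. The principle that crossing pairings are negligible when the covariance of a random matrix is small in operator norm comes from Bandeira et al. (2023).

### 1.3 Our contributions

We identify an index $\rho$ such that the genetic $R^2$ is locally estimable at the rate $n^{-1/2}$ when $\rho<1$, and only at a polynomially slower rate when $\rho>1$. The result covers any number of variance components, whose covariance matrices need not commute. We then give two settings in which one estimator reaches the threshold without knowing a neighborhood of the truth. In a twin design, this range can extend well past the point at which mvHE and mvREHE become singular.

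Section 2 introduces the index, the estimator and the threshold. Section 3 applies them to twin and family designs, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 Methodology

### 2.1 Observed data model and genetic $R^2$

The study consists of $N$ independent copies of a fixed pedigree with $n_0$ members, so $n=Nn_0$. The pedigree may contain several kinds of family. It is described by linearly independent positive semidefinite $n_0\times n_0$ matrices $D_0=I,D_1,\dots,D_K$, where $D_1$ is the kinship matrix. Each subject has $q$ traits. Stacking the subjects of copy $a$ gives

$$y_a\sim\mathcal N(0,V_\theta),\qquad V_\theta=\sum_{k=0}^K D_k\otimes\Sigma_k,\qquad \theta=(\Sigma_0,\dots,\Sigma_K).$$

The genetic covariance is $\Sigma_G=\Sigma_1$. The additive genetics and common environment model has $K=2$.

The last trait is the response, and $e$ is the last coordinate vector. By the Schur complement formula, the genetic $R^2$ of the best linear predictor is

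$$R_G^2=1-\frac1{s\psi},\qquad s=e^\top\Sigma_Ge,\qquad \psi=e^\top\Sigma_G^{-1}e. \tag{1}$$

Fix $A>1$ and assume throughout that $q\le An$. We use three parameter sets:

- $\Theta_A$ requires $A^{-1}I\preceq\Sigma_G$ and $0\preceq\Sigma_k\preceq AI$ for all $k$.
- $\Theta_A^\circ$ requires $A^{-1}I\preceq\Sigma_k\preceq AI$ for all $k$.
- $\mathcal B(\theta,r)$ consists of all $\theta'$ with $(1-r)\Sigma_k\preceq\Sigma_k'\preceq(1+r)\Sigma_k$ for all $k$.

The minimax risk over a set $\Theta$ is

$$\mathcal R(\Theta)=\inf_{\hat R^2}\ \sup_{\theta\in\Theta}\big\{\mathbb E_\theta(\hat R^2-R_G^2)^2\big\}^{1/2}.$$

Constants $c,C>0$ may change from line to line. They depend only on the pedigree and on quantities declared fixed. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. For vectors and tensors, $|\cdot|$ is the Euclidean norm.

The Fisher information is

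$$\mathcal I_\theta(h,h)=\tfrac N2\big\|V_\theta^{-1/2}V_hV_\theta^{-1/2}\big\|_F^2 .$$

By linear independence of the $D_k$, it is of exact order $n\sum_k\|h_k\|_F^2$ on $\Theta_A^\circ$.

We often use that $\operatorname{tr}(MVMV)$ is increasing in $V\succeq0$ for symmetric $M$. Thus the variance of a Gaussian quadratic form increases with the covariance, and the information decreases.

### 2.2 An index of effective dimension

For a centered random symmetric matrix $\Xi$, define

$$\Phi(M)=\mathbb E[\Xi M\Xi],\qquad \rho(\Xi)=\big\|\mathbb E[\Xi\otimes\Xi]\big\|,\qquad v(\Xi)=\sup_{\|M\|_F=1}\mathbb E\langle M,\Xi\rangle^2 .$$

The map $\Phi$ is self-adjoint for the Frobenius inner product and has norm $\rho(\Xi)$. It preserves positive semidefiniteness, so $\rho(\Xi)$ is an eigenvalue with a positive semidefinite eigenvector (Evans and Høegh-Krohn 1978). In particular, $\rho(\Xi)$ increases with the covariance of $\Xi$. Applying Cauchy–Schwarz to rank-one $M$ gives

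$$\|\Phi(M)\|\le v\|M\|_1,\qquad \|\Phi(M)\|_F\le\sqrt q\,v\|M\|_1,\qquad \rho\le qv. \tag{2}$$

Let $W$ be a working covariance, equal either to $I$ or to $V_{\theta_0}$ for some $\theta_0\in\Theta_A^\circ$. The weighted Haseman–Elston estimator $S$ is the genetic block of the unconstrained minimizer of

$$\theta'\mapsto\sum_{a=1}^N\big\|W^{-1/2}(y_ay_a^\top-V_{\theta'})W^{-1/2}\big\|_F^2 .$$

It is unbiased. With $W=I$ it is mvHE before truncation. With $W=V_\theta$, the covariance of the minimizer at $\theta$ is $\mathcal I_\theta^{-1}$, as in Rao (1971).

Consider the relative error

$$\Xi=\Sigma_G^{-1/2}(S-\Sigma_G)\Sigma_G^{-1/2}.$$

We write $\rho(\theta,W)=\rho(\Xi)$ and define the **index**

$$\rho(\theta)=\rho(\theta,V_\theta).$$

The index depends only on the Cramér–Rao bound. It is therefore the smallest value of $\rho(\theta,W)$, and it is unchanged by invertible linear transformations of the traits. If $n$ independent genetic vectors were observed directly, it would equal $(q+1)/n$.

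On $\Theta_A$ we have $V_\theta\preceq CW$. Comparison with Gaussian data of covariance $W$ gives $v(\Xi)\le C/n$, and then $\rho(\theta,W)\le C$ by (2).

### 2.3 Estimation of the genetic $R^2$

The difficult term in (1) is $\psi$. We truncate the series $\Sigma_G^{-1}=A^{-1}\sum_\ell(I-\Sigma_G/A)^\ell$ and estimate each power by products of independent copies of $S$. Averaging over all orders of the factors is what gives the sharp constant. Write $(m)_j=m(m-1)\cdots(m-j+1)$.

> **Algorithm 1** (adjusted genetic $R^2$, with degree $L$ and slack $\eta\in(0,1/2]$)
>
> 1. Form $m=\lceil L/\eta\rceil$ disjoint groups of $\lfloor N/m\rfloor$ pedigree copies. Compute the estimates $S_1,\dots,S_m$ within the groups.
> 2. Set $x_\emptyset=e$. For $T\subseteq[m]$ with $1\le|T|\le L$, set $x_T=\sum_{a\in T}(I-S_a/A)\,x_{T\setminus\{a\}}$.
> 3. Set $\hat\psi=A^{-1}\sum_{|T|\le L}e^\top x_T/(m)_{|T|}$. Let $\hat s$ be $e^\top Se$ clipped to $[A^{-1},A]$.
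> 4. Return $\hat R^2=1-1/\max(1,\hat s\hat\psi)$.

Step 2 takes $O(m2^mq^2)$ operations, which is polynomial in $n$ when $L=O(\log n)$.

The variance of $\hat\psi$ and the derivatives of $\psi$ are built from the same expressions. A *path form* of order $k$ is

$$F(\Xi_1,\dots,\Xi_k)=w^*\,\Xi_kU_{k-1}\Xi_{k-1}\cdots U_1\Xi_1u,$$

with deterministic, possibly complex, $u,w,U_i$. It is *normalized* if $|u|=|w|=1$ and all $\|U_i\|\le1$. For independent copies $\Xi_i$ of $\Xi$, put

$$[F,F']=\sum_{\pi}\mathbb E\Big[F(\Xi_1,\dots,\Xi_k)\,\overline{F'(\Xi_{\pi(1)},\dots,\Xi_{\pi(k)})}\Big],$$

where the sum is over all permutations of $[k]$. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $\bar\rho>0$. Suppose that $v(\Xi)\le C/n$ and $\rho(\Xi)\le\bar\rho$, and let $F,F'$ be normalized path forms of order $k$.*

*(a) $[F,F]\le Ckn^{-1}(\bar\rho+Ck/n)^{k-1}$.*

*(b) If $k\ge2$ and $2^{k+1}\le\sqrt n$, the permutations other than the identity and the reversal contribute at most $C^kn^{-3/2}$ in absolute value to $[F,F']$.*

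Part (a) leads to the following risk bound, proved in Appendix B.

**Proposition 1.** *Fix $\bar\rho>0$ and $\eta$, and let $1\le L\le A^2\log n$. For all large $n$ and every $\theta\in\Theta_A$ with $\rho(\theta,W)\le\bar\rho$,*

$$\mathbb E_\theta(\hat R^2-R_G^2)^2\le C\exp(-2L/A^2)+\frac Cn\sum_{j=1}^Lj\left\{\frac{\bar\rho}{(1-\eta)^5}\right\}^{j-1}.$$

If $\bar\rho<1$, a small $\eta$ and $L=\lfloor A^2\log n\rfloor$ make the right side $O(1/n)$. For any $\bar\rho$, taking $L$ to be a small multiple of $\log n$ makes it $O(n^{-c})$. Hence $R_G^2$ is estimable at some polynomial rate throughout $\Theta_A$.

### 2.4 The threshold

To show that the boundary $\rho=1$ applies to every estimator, we use a Bhattacharyya inequality whose constant does not involve $q$. It is proved in Appendix C.

**Lemma 2.** *Let $T$ be a bounded statistic and $\mu(\theta)=\mathbb E_\theta T$. Suppose that $V_\theta\succ0$ and that $\mathcal I_\theta\preceq\omega^2I$ in some affine coordinates. Then, in those coordinates, for every $k\ge1$,*

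$$|\nabla^k\mu(\theta)|^2\le k!\,\omega^{2k}(1+2k/N)^k\operatorname{Var}_\theta T .$$

This suffices to rule out unbiased estimators when $\rho>1$. Biased estimators need another argument, because a constant estimator already has error $O(n^{-1/2})$ under a Gaussian prior on a small neighborhood. We therefore tilt the prior by a Hermite polynomial of degree $L\asymp\log n$. Along the tilt, an $L$th derivative of the bias acts as a first derivative, so it cannot stay large. Appendix D uses this to prove our main result.

**Proposition 2.** *Fix $\bar\rho>0$. The following hold for all large $n$, uniformly over $q\le An$ and $\theta\in\Theta_A^\circ$.*

*(a) If $\bar\rho<1$, there is a constant $r>0$ such that*

$$\rho(\theta)\le\bar\rho\quad\Longrightarrow\quad\mathcal R(\mathcal B(\theta,r))\le Cn^{-1/2}.$$

*(b) If $\bar\rho>1$, then for every fixed $r\in(0,1)$ there is a constant $\delta>0$ such that*

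$$\rho(\theta)\ge\bar\rho\quad\Longrightarrow\quad\mathcal R(\mathcal B(\theta,r))\ge n^{-1/2+\delta}.$$

Part (b) holds around every parameter with index above one. Knowing all the covariance matrices in advance to within one percent would not restore the parametric rate.

## 3 The number of traits that a family study can support

### 3.1 Traits with a lower bound on heritability

Fix ratios $\kappa_k>0$ with $\kappa_1=1$, and let

$$\Theta(\kappa)=\{\theta:\ A^{-1}I\preceq\Sigma_G\preceq AI,\ \ 0\preceq\Sigma_k\preceq\kappa_k\Sigma_G\text{ for all }k\}.$$

Consider a *single* trait with variance components $\kappa_k$. Let $Z$ be its genetic variance divided by the Cramér–Rao standard error in the given study, and put

$$n_*=2Z^2 .$$

The next proposition, proved in Appendix E, shows that $n_*$ plays the role of the sample size in ordinary regression.

**Proposition 3.** *If $\Sigma_k=\kappa_k\Sigma_G$ for all $k$, then $\rho(\theta)=(q+1)/n_*$. Moreover:*

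*(a) If $\limsup q/n_*<1$, Algorithm 1 with $W=\sum_k\kappa_kD_k\otimes I$ and suitable $L,\eta$ has root mean squared error $O(n^{-1/2})$ uniformly on $\Theta(\kappa)$.*

*(b) If $\liminf q/n_*>1$, then $\mathcal R(\Theta(\kappa))\ge n^{-1/2+\delta}$ for some $\delta>0$ and all large $n$.*

A univariate power calculation therefore determines how many traits the multivariate analysis can support.

### 3.2 Traits with unequal heritabilities

Take $N=n/2$ monozygotic pairs, with genetic and unique environmental components only. Pair sums and differences, divided by $\sqrt2$, are independent. Their covariances are $2\Sigma_G+\Sigma_0$ and $\Sigma_0$. Let $S_+$ and $S_-$ be their sample covariances.

The unweighted estimator is $S=(S_+-S_-)/2$. It attains the Cramér–Rao bound at every $\theta\in\Theta_A^\circ$, because $S_+$ and $S_-$ do. Thus the single choice $W=I$ reaches the threshold of Proposition 2 at every parameter.

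Let $\lambda_1,\dots,\lambda_q$ be the canonical heritabilities, that is, the eigenvalues of $(\Sigma_G+\Sigma_0)^{-1}\Sigma_G$. Choose coordinates in which $\Sigma_G=I$ and $\Sigma_G+\Sigma_0=H=\operatorname{diag}(1/\lambda_j)$. The Wishart covariance formula gives

$$\Phi(M)=\frac1n\big\{\operatorname{tr}(M)I+\operatorname{tr}(HM)H+M^\top+HM^\top H\big\}.$$

The last two terms have norm $O(1/n)$, so

$$\rho(\theta)=\frac1n\,\lambda_{\max}\begin{pmatrix}q&\sum_j\lambda_j^{-1}\\[2pt] \sum_j\lambda_j^{-1}&\sum_j\lambda_j^{-2}\end{pmatrix}+O(1/n).$$

Average heritability is therefore a poor guide. If every $\lambda_j$ is $0.5$, then $\rho\approx5q/n$. If half are $0.1$ and half are $0.9$, then $\rho\approx51q/n$, and ten times as many twins are needed.

The threshold also lies beyond the reach of matrix inversion. Suppose that all $\lambda_j$ equal $\lambda$ and that $q/N\to y<1$. Let $X_\pm$ be $S_\pm$ standardized to have mean $I$. The limiting spectrum of $(X_++X_-)^{-1}(X_--X_+)$ has upper edge $\sqrt{y(2-y)}$ (Wachter 1980). Hence $S$ has negative eigenvalues, with probability tending to one, once

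$$y>1-\sqrt{1-\lambda^2}.$$

The mvHE estimate of $\Sigma_G$ is then singular. So is the mvREHE estimate: otherwise its genetic constraint could be dropped, and it would equal $S$ because $S_-\succeq0$. In contrast, Algorithm 1 keeps the parametric rate while

$$y<\frac{2\lambda^2}{1+\lambda^2}.$$

For $\lambda=0.5$, these two boundaries are $0.134$ and $0.4$.

### 3.3 The twin sample of the Human Connectome Project

Consider $N_M$ monozygotic and $N_D$ dizygotic pairs under the three-component model. Scale a trait to unit variance, so that its twin correlations are $r_M=\sigma_G^2+\sigma_C^2$ and $r_D=\sigma_G^2/2+\sigma_C^2$. Pair sums and pair differences give two independent unbiased estimates of $\sigma_G^2$, and their best linear combination is efficient. Therefore

$$n_*=\frac{\sigma_G^4}{4}\sum_{\pm}\left\{\frac{(1\pm r_M)^2}{N_M}+\frac{(1\pm r_D)^2}{N_D}\right\}^{-1}.$$

Motwani et al. (2025) report $N_M=149$ and $N_D=94$. With the illustrative values $\sigma_G^2=0.4$ and $\sigma_C^2=0.1$, these twins give $n_*\approx7$. Unlimited additional dizygotic pairs would raise it only to about 26. At the same twin ratio, reaching the threshold for 2,278 predictors would take about 79,000 pairs. This calculation omits the non-twin siblings in the HCP and serves only to show the scale.

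## 4 Discussion

An adjusted genetic $R^2$ with parametric accuracy exists when $\rho<1$ and does not exist when $\rho>1$. In ordinary regression the index depends only on the dimensions of the data. In a genetic regression it also depends on the pedigree and on how heritability is distributed across directions in trait space.

Our lower bound does not contradict the held-out analysis of Motwani et al. (2025), whose target is the $R^2$ of a fitted predictor and is at most $R_G^2$. It shows that precise estimation of the full coupling at connectome scale needs assumptions beyond bounded spectra, such as sparsity or low rank.

The results are asymptotic and assume centered Gaussian data with a well-conditioned genetic covariance. The running time of Algorithm 1 is polynomial, but its degree grows with $A^2/\eta$, and we have not evaluated it numerically. We have not determined the rate at $\rho=1$ or the exact exponent above it. For general pedigrees, Proposition 2(a) uses weights computed at the center of the neighborhood. Whether data-driven weights always reach the same threshold remains open.

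## References

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Brascamp, H. J., and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.

Chang, W., and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, X., Liu, L., and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Evans, D. E., and Høegh-Krohn, R. (1978). Spectral properties of positive maps on C\*-algebras. *Journal of the London Mathematical Society* 17.

Fan, Z., and Johnstone, I. M. (2019). Eigenvalue distributions of variance components estimators in high-dimensional random effects models. *Annals of Statistics* 47.

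Hansen, T. F., and Houle, D. (2008). Measuring and comparing evolvability and constraint in multivariate characters. *Journal of Evolutionary Biology* 21.

Hodges, J. L., and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proceedings of the Second Berkeley Symposium*.

Johnstone, I. M., Wu, Y., and Xie, R. (2026). Method of moments estimation of high-dimensional covariance using a parametric model. arXiv:2608.01590.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society* 23.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Motwani, K., Shojaie, A., Rokem, A., and Lila, E. (2025). Genetic regression analysis of human brain connectivity using an efficient estimator of genetic covariance. arXiv:2512.08756.

Pavlyshyn, D., Johnstone, I. M., and Sztepanacz, J. L. (2022). Comparison of REML methods for the study of phenome-wide genetic variation. arXiv:2210.11709.

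Rao, C. R. (1971). Minimum variance quadratic unbiased estimation of variance components. *Journal of Multivariate Analysis* 1.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Verzelen, N., and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. *Annals of Statistics* 8.

Xie, R., and Johnstone, I. M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.

# Appendices

## A Proof of Lemma 1

**Part (a).** Put $x_0=u$, $U_0=I$, and

$$x_j=(j!)^{-1/2}\sum_\pi\Xi_{\pi(j)}U_{j-1}\cdots U_1\Xi_{\pi(1)}u,\qquad M_j=\mathbb E x_jx_j^*,\qquad \tau_j=\operatorname{tr}M_j .$$

Then $[F,F]=w^*M_kw$. Also

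$$x_{j+1}=(j+1)^{-1/2}\sum_{a=1}^{j+1}\Xi_az^{(a)},$$

where $z^{(a)}$ is $U_jx_j$ computed from the $j$ matrices other than $\Xi_a$. For any matrix $B$, exchangeability gives

$$\mathbb E\,x_{j+1}^*Bx_{j+1}=\operatorname{tr}\{B\,\Phi(U_jM_jU_j^*)\}+j\,\mathbb E\big[(\Xi_1z^{(1)})^*B\,\Xi_2z^{(2)}\big].$$

To bound the last term, write $\Xi=\sum_\alpha\xi_\alpha H_\alpha$, with uncorrelated $\xi_\alpha$ of unit variance and deterministic symmetric $H_\alpha$. Condition on $\Xi_3,\dots,\Xi_{j+1}$. Then $z^{(1)}$ and $z^{(2)}$ are the same linear function $\sum_\alpha\xi_\alpha z_\alpha$, evaluated at $\Xi_2$ and at $\Xi_1$ respectively.

Set $Y_l=\sum_\alpha(z_\alpha)_lH_\alpha$. The conditional expectation is

$$\sum_{\alpha,\beta}z_\beta^*H_\alpha BH_\beta z_\alpha=\sum_{i,l}e_i^\top Y_l\,B\,\overline{Y_i}\,e_l .$$

By Cauchy–Schwarz and the definition of $v$, its modulus is at most

$$\|B\|\sum_l\|Y_l\|_F^2\le\|B\|\,v\sum_\alpha|z_\alpha|^2 .$$

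The expectation of the last sum is at most $\tau_j$. By duality,

$$M_{j+1}=\Phi(U_jM_jU_j^*)+E_j,\qquad\|E_j\|_1\le jv\tau_j. \tag{3}$$

Let $\gamma=\max(1,qv/\bar\rho)\le C$. A composition of $i$ maps $M\mapsto\Phi(UMU^*)$ with $\|U\|\le1$ increases the trace norm by a factor of at most $\gamma\bar\rho^{\,i}$. To see this, use (2) for the first map, the Frobenius bound $\bar\rho$ for the others, and finally $\|\cdot\|_1\le\sqrt q\|\cdot\|_F$. Iterating (3) gives, for $j\le k$,

$$\tau_j\le\gamma\bar\rho^{\,j}+\gamma kv\sum_{i<j}\bar\rho^{\,j-1-i}\tau_i .$$

By induction, $\tau_j\le\gamma(\bar\rho+\gamma kv)^j$. Finally, (2) and (3) give $\|M_k\|\le kv\tau_{k-1}$, which proves (a).

**Part (b).** Let $\mathcal T_{abcd}=\mathbb E\,\Xi_{ab}\Xi_{cd}$. As a $q^2\times q^2$ matrix it has norm $v$, so $|\mathcal T|\le qv\le C$. Contracting any one index with a unit vector restricts this matrix to a $q$-dimensional subspace. The result has Euclidean norm at most $\sqrt q\,v\le Cn^{-1/2}$.

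The term of $[F,F']$ indexed by $\pi$ is a contraction of $k$ copies of $\mathcal T$. The indices $a,b$ of copy $i$ are joined to its neighbors in the list $1,\dots,k$. The indices $c,d$ are joined to its neighbors in the list $\pi(1),\dots,\pi(k)$. Each join passes through a matrix of norm at most one, and the four free ends carry unit vectors.

Orient every join from the smaller label to the larger. Each copy becomes a linear map from its incoming to its outgoing indices. The whole contraction is the composition of these maps, tensored with identities, in the order $1,\dots,k$. It is therefore bounded by the product of their operator norms, each of which is at most $C$.

Two kinds of copy have norm at most $Cn^{-1/2}$:

- A copy at either end of the list $\pi$ has an index contracted with a unit vector.
- A copy at an interior local maximum or minimum of the list has three indices on one side. The fourth is alone on the other side or is contracted with a unit vector.

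If $\pi$ has $\ell$ maximal monotone runs, there are $\ell+1$ such copies, so its term is at most $C^kn^{-(\ell+1)/2}$.

A permutation is determined by the direction of its first run and by the first run containing each label. Hence at most $2\ell^k\le2\cdot2^{k(\ell-1)}$ permutations have $\ell$ runs. Only the identity and the reversal have one run. The others contribute at most

$$2C^kn^{-1}\sum_{\ell\ge2}(2^k/\sqrt n)^{\ell-1}\le4(2C)^kn^{-3/2}.\qquad\square$$

## B Proof of Proposition 1

Let $P=I-\Sigma_G/A$, so that $0\preceq P\preceq(1-A^{-2})I$. Algorithm 1 computes

$$\hat\psi=\frac1A\sum_{\ell=0}^L\frac1{(m)_\ell}\sum_{a_1,\dots,a_\ell\text{ distinct}}e^\top(I-S_{a_\ell}/A)\cdots(I-S_{a_1}/A)e .$$

By independence, its bias is $-e^\top\Sigma_G^{-1}P^{L+1}e$. This is at most $A\exp(-L/A^2)$ in modulus.

Write $S_a=\Sigma_G+\Sigma_G^{1/2}\Xi_a\Sigma_G^{1/2}$ and expand the products. Then $\hat\psi-\mathbb E\hat\psi=\sum_{j=1}^L\hat\psi_j$, where $\hat\psi_j$ collects the terms with $j$ factors $\Xi_a$. These parts are uncorrelated. With $u=\Sigma_G^{-1/2}e$, define

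$$U_z=(I-P)(I-zP)^{-1},\qquad F_z(\Xi_1,\dots,\Xi_j)=u^\top U_z\Xi_jU_z\cdots\Xi_1U_zu .$$

The power of $z$ counts the factors $P$. Therefore $(-1)^j\hat\psi_j$ is the sum of the Taylor coefficients of orders $0,\dots,L-j$ of

$$X_z=\frac1{(m)_j}\sum_{a_1,\dots,a_j\text{ distinct}}F_z(\Xi_{a_1},\dots,\Xi_{a_j}).$$

On the disc $|z|\le1+\eta/A^2$, the function $U_z$ is analytic and $\|U_z\|\le(1-\eta)^{-1}$. Cauchy's estimate in $L^2$, summed over the coefficients, gives

$$\mathbb E\hat\psi_j^2\le C\sup_{|z|=1+\eta/A^2}\mathbb E|X_z|^2 .$$

Each $\Xi_a$ has $N/\lfloor N/m\rfloor$ times the covariance of the full-sample error $\Xi$. With the bracket computed for $\Xi$,

$$\mathbb E|X_z|^2=\frac{(N/\lfloor N/m\rfloor)^j}{(m)_j}\,[F_z,F_z].$$

For large $n$ and all $j\le L$,

$$(m)_j\ge\{(1-\eta)m\}^j,\qquad \frac N{\lfloor N/m\rfloor}\le\frac m{1-\eta},\qquad \bar\rho+\frac{Cj}n\le\frac{\bar\rho}{1-\eta}.$$

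Lemma 1(a), with the factor $|u|^4\|U_z\|^{2j+2}$ from normalization, now yields

$$\mathbb E\hat\psi_j^2\le Cjn^{-1}\{\bar\rho(1-\eta)^{-5}\}^{j-1}.$$

Finally, $\mathbb E(\hat s-s)^2\le C/n$ and $s\psi\ge1$. Since $x\mapsto1/\max(1,x)$ is 1-Lipschitz,

$$|\hat R^2-R_G^2|\le A|\hat\psi-\psi|+A|\hat s-s| .\qquad\square$$

## C Proof of Lemma 2

Let $p_\theta$ be the joint density and $z_a=V_\theta^{-1/2}y_a$. Let $J$ send a coordinate direction $h$ to $V_\theta^{-1/2}V_hV_\theta^{-1/2}$. By assumption $\|J\|^2\le2\omega^2/N$. For a symmetric $k$-tensor $g$, put $\tilde g=J^{\otimes k}g$.

The derivative of a Gaussian density with respect to its covariance is half its Hessian in the observation. The Leibniz rule therefore gives

$$\frac{\langle g,\nabla^kp_\theta\rangle}{p_\theta}=2^{-k}\sum_{k_1+\dots+k_N=k}\frac{k!}{\prod_ak_a!}\Big\langle\tilde g,\ \bigotimes_a\mathsf H_{2k_a}(z_a)\Big\rangle,$$

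where $\mathsf H_j$ is the Hermite tensor of order $j$. The summands are centered and mutually orthogonal. Each inner product has second moment at most $|\tilde g|^2\prod_a(2k_a)!$.

Using $\sum_j\binom{2j}{j}x^j=(1-4x)^{-1/2}$, the total second moment is at most

$$4^{-k}k!^2|\tilde g|^2\sum_{k_1+\dots+k_N=k}\prod_a\binom{2k_a}{k_a}
=k!\,|\tilde g|^2\prod_{i=0}^{k-1}\Big(\frac N2+i\Big)
\le k!\,\omega^{2k}\Big(1+\frac{2k}N\Big)^k|g|^2 .$$

Now $\langle g,\nabla^k\mu\rangle$ is the covariance of $T$ with $\langle g,\nabla^kp_\theta\rangle/p_\theta$. Apply Cauchy–Schwarz with $g=\nabla^k\mu$. $\square$

## D Proof of Proposition 2

**Part (a).** Take $W=V_\theta$ and $r\le1/2$. At $\theta'\in\mathcal B(\theta,r)\subseteq\Theta_{2A}$, the covariance of $S$ is at most $(1+r)^2$ times its covariance at $\theta$. Changing the standardization costs a factor of at most $(1-r)^{-2}$, because $\rho(B\Xi B^\top)\le\|B\|^4\rho(\Xi)$. Hence

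$$\rho(\theta',W)\le\bar\rho\,(1+r)^2/(1-r)^2 .$$

This is below one for small $r$, and Proposition 1 applies.

**Part (b).** We may assume $r\le1/2$. On $\mathcal B(\theta,r)$, both $s$ and $1-R_G^2$ are bounded away from zero, and $s$ is estimable with error $O(n^{-1/2})$. By (1) and clipping, an estimator of $R_G^2$ with maximal root mean squared error $\Delta_0$ gives a bounded estimator $T$ of $\psi$ with error at most $C(\Delta_0+n^{-1/2})$. It suffices to bound the error of $T$ from below.

Transform the traits so that $\Sigma_G=I$ at the center $\theta$. After rescaling by a factor between $A^{-1}$ and $A$, the target is $\psi(\theta')=u^\top(\Sigma'_G)^{-1}u$ with $|u|=1$. Let $\Delta$ be the larger of $n^{-1/2}$ and the maximal root mean squared error of $T$. Write $\rho=\rho(\theta)$, so that $\bar\rho\le\rho\le C$.

We first choose a small constant $\varepsilon>0$. We then let $L$ be the largest even integer at most $\delta_0\log n$. The constant $\delta_0$ is so small that $\varepsilon^{-L}$, and each of the finitely many factors $C^L$ below, is at most $n^{1/10}$. The constants $c,C$ do not depend on $\varepsilon$ or $L$.

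*Step 1: coordinates.* Put

$$\theta(\xi)=\theta+\varepsilon\mathcal I_\theta^{-1/2}\xi .$$

Let $\Xi(\xi)$ be the genetic block of $\mathcal I_\theta^{-1/2}\xi$, and let $\nu(\xi)$ be the largest operator norm of its $K+1$ blocks. Then $\nu$ is a norm, and $\nu(\xi)\le Cn^{-1/2}|\xi|$.

For standard Gaussian $\xi$, the matrix $\Xi(\xi)$ has index $\rho$, and $\mathbb E\langle M,\Xi\rangle^2\asymp\|M\|_F^2/n$ for symmetric $M$. All brackets below refer to this matrix. A union bound over a $1/4$-net of the unit sphere in $\mathbb R^q$ gives a constant $C_0$ such that

$$\mathbb P\{\nu(\xi)\ge x\}\le\exp(-cnx^2)\qquad\text{for }x\ge C_0. \tag{4}$$

Let $\mathcal K=\{\nu\le C_0+1\}$. On this convex set, $\theta(\xi)\in\mathcal B(\theta,C\varepsilon)\subseteq\mathcal B(\theta,r)$, and the information for $\xi$ is at most $\varepsilon^2(1+C\varepsilon)I$.

Regard $\psi$ and $\mu=\mathbb E_{\theta(\xi)}T$ as functions of $\xi$. For large $n$, Lemma 2 gives

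$$|\nabla^k\mu|\le\Delta\sqrt{k!}\,\{\varepsilon(1+C\varepsilon)\}^k\qquad\text{on }\mathcal K,\quad1\le k\le L. \tag{5}$$

*Step 2: the target has a large derivative of order $L$.* A real path form $F$ of order $k$ defines a $k$-tensor through the linear map $\Xi(\cdot)$. Let $\operatorname{Sym}F$ be the sum of its $k!$ permutations. Then

$$\langle\operatorname{Sym}F,\operatorname{Sym}F'\rangle=k!\,[F,F'].$$

Let $U=(I+\varepsilon\Xi(\xi))^{-1}$ and $F_U=u^\top U\Xi_kU\cdots\Xi_1Uu$. Differentiating the inverse gives $\nabla^k\psi=(-\varepsilon)^k\operatorname{Sym}F_U$. By Lemma 1(a) and (5), the bias $b=\mu-\psi$ satisfies

$$|b|\le\Delta,\qquad|\nabla^kb|\le C^L\Delta\sqrt{k!}\qquad\text{on }\mathcal K,\quad1\le k\le L. \tag{6}$$

Now take $k=L$ and define the constant tensor $f=\sqrt n\operatorname{Sym}F_I/L!$. Then

$$L!\,|f|^2=n[F_I,F_I],\qquad\langle\nabla^L\psi,f\rangle=\varepsilon^L\sqrt n\,[F_U,F_I].$$

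Both forms are unchanged when their arguments are reversed. By Lemma 1(b),

$$[F_U,F_I]=2\,\mathbb E[F_UF_I]+O(C^Ln^{-3/2}),$$

where $U$ is held fixed in the expectation.

Let $\mathsf U$ denote left multiplication by $U$. It is positive definite for the Frobenius inner product. Integrating out $\Xi_1,\dots,\Xi_L$ in turn gives

$$\mathbb E[F_UF_I]=\langle X,\Psi^{L-2}X\rangle,\qquad\Psi=\mathsf U^{1/2}\Phi\,\mathsf U^{1/2},\qquad X=\mathsf U^{1/2}\Phi(Uuu^\top).$$

On $\mathcal K$ we have $\|U-I\|\le C\varepsilon$. So by (2),

$$\|X\|_F\le Cn^{-1/2},\qquad\|X-\Phi(uu^\top)\|_F\le C\varepsilon n^{-1/2}.$$

Let $M_*\succeq0$ satisfy $\Phi(M_*)=\rho M_*$ and $\|M_*\|_F=1$. By (2), $\operatorname{tr}M_*\ge c\sqrt n$. The lower bound on the covariance of $\Xi$ gives $\Phi(uu^\top)\succeq(c/n)I$. Hence $\langle X,M_*\rangle\ge cn^{-1/2}$ for small $\varepsilon$.

Let $\Pi$ be the spectral projection of the self-adjoint map $\Psi$ on $[(1-\sqrt\varepsilon)\rho,\infty)$. Since $\|(\Psi-\rho)M_*\|_F\le C\varepsilon\rho$, we have $\|M_*-\Pi M_*\|_F\le C\sqrt\varepsilon$. For small $\varepsilon$, it follows that

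$$\|\Pi X\|_F\ge\langle X,\Pi M_*\rangle\ge cn^{-1/2}.$$

As $L$ is even, the rest of the spectrum contributes nonnegatively to $\langle X,\Psi^{L-2}X\rangle$. We may assume $(1-\sqrt\varepsilon)\rho\ge1$, so the error $O(C^Ln^{-3/2})$ is negligible. This proves the first inequality below. The second follows by taking $U=I$ and using $\|\Phi\|=\rho$:

$$\langle\nabla^L\psi,f\rangle\ge cn^{-1/2}\{\varepsilon(1-\sqrt\varepsilon)\rho\}^L\ \text{ on }\mathcal K,\qquad L!\,|f|^2\le C\rho^L. \tag{7}$$

*Step 3: a Hermite polynomial with slowly varying derivatives.* Let

$$p(\xi)=\langle f,\xi^{\otimes L}\rangle=\sqrt n\,u^\top\Xi(\xi)^Lu,$$

and let $Q$ be its Hermite component of degree $L$. Then $\nabla^LQ=L!f$. We claim that on $\mathcal K$, for $1\le k\le L$ and every unit vector $\zeta$,

$$|Q|\le C^L\sqrt n,\qquad|\nabla^kQ|\le C^L\sqrt{k!},\qquad|\partial_\zeta\nabla^kQ|\le C^L\sqrt{k!/n}. \tag{8}$$

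First consider $p$. The tensor $\nabla^kp$ is $\sqrt n$ times a sum of $\binom Lk$ symmetrized path forms, whose inserted matrices are powers of $\Xi(\xi)$. A further derivative $\partial_\zeta$ replaces one of at most $L$ factors $\Xi(\xi)$ by $\Xi(\zeta)$, which has norm at most $Cn^{-1/2}$. By Lemma 1(a), $p$ satisfies (8) at every $\xi$, with an extra factor $(1+\nu(\xi))^L$.

To pass to $Q$, let $\xi'$ be standard Gaussian and set

$$O_xp(\xi)=\mathbb E\,p\big(x\xi+\sqrt{1-x^2}\,\xi'\big),\qquad 0\le x\le1 .$$

By Mehler's formula, this is a polynomial of degree $L$ in $x$ with leading coefficient $Q(\xi)$. Taking an $L$th finite difference,

$$Q=\frac{L^L}{L!}\sum_{i=0}^L(-1)^{L-i}\binom Li\,O_{i/L}\,p .$$

The absolute values of the coefficients sum to at most $C^L$. By (4), $\mathbb E(1+\nu(\xi)+\nu(\xi'))^L\le C^L$ for $\xi\in\mathcal K$. Differentiating under the expectation proves (8).

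*Step 4: tilting the prior.* Let $\chi=\min\{1,(C_0+1-\nu)_+\}$. This function is Lipschitz, log-concave and supported on $\mathcal K$. For $0\le t\le n^{1/4}$, let $\mathbb E_t$ denote expectation under the density proportional to

$$\chi(\xi)\exp\{tQ(\xi)-|\xi|^2/2\}.$$

By (8), on $\mathcal K$ we have $|tQ|\le n^{17/20}$ and $t\|\nabla^2Q\|\le1/2$. The density is therefore a log-concave function times $\exp(-|\xi|^2/4)$. For such a density, the inequality of Brascamp and Lieb (1976) gives

$$\operatorname{Var}_tg\le2\,\mathbb E_t|\nabla g|^2\qquad\text{for every smooth }g. \tag{9}$$

Put $Q_k=\frac{(L-k)!}{L!}\nabla^kQ$, so that $Q_0=Q$ and $Q_L=f$. The entries of $Q_k$ are Hermite polynomials of degree $L-k$. They are thus eigenfunctions of $\sum_\alpha(\xi_\alpha-\partial_\alpha)\partial_\alpha$ with eigenvalue $L-k$, which gives

$$Q_k=\sum_\alpha(\xi_\alpha-\partial_\alpha)\,Q_{k+1}[\alpha,\cdot\,].$$

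Let $\phi=b-\mathbb E_tb$. For $0\le k<L$, Gaussian integration by parts yields

$$\mathbb E_t\langle\nabla^k\phi,Q_k\rangle=\mathbb E_t\langle\nabla^{k+1}\phi,Q_{k+1}\rangle+t\,\mathbb E_t\langle\nabla Q\otimes\nabla^k\phi,Q_{k+1}\rangle+O\big(\Delta\exp(-cn)\big). \tag{10}$$

The last term comes from $\nabla\chi$, which is supported where $\nu\ge C_0$. It is bounded using (4), (6), (8) and $|tQ|\le n^{17/20}$.

The middle term is at most $tC^L\Delta n^{-1/2}$ in modulus:

- For $k\ge1$, the third bound in (8) and $L!/(L-k-1)!\ge k!$ give $|Q_{k+1}[\nabla Q,\cdot\,]|\le C^L(k!\,n)^{-1/2}$. Combine this with (6).
- For $k=0$, the term equals $(t/L)\operatorname{Cov}_t(b,|\nabla Q|^2)$. By (8), the gradient of $|\nabla Q|^2$ has norm at most $C^Ln^{-1/2}$. Apply (9) and $|b|\le\Delta$.

Since $\frac{d}{dt}\mathbb E_tb=\mathbb E_t[\phi Q]$, summing (10) over $k$ gives

$$\frac d{dt}\mathbb E_tb=\mathbb E_t\langle\nabla^Lb,f\rangle+O(C^L\Delta n^{-1/4}). \tag{11}$$

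*Step 5: conclusion.* We have $|\mathbb E_tb|\le\Delta$ on an interval of length $n^{1/4}$. By the mean value theorem, the left side of (11) has modulus at most $2\Delta n^{-1/4}$ at some $t$. At this $t$,

$$\mathbb E_t\langle\nabla^L\psi,f\rangle\le\mathbb E_t\langle\nabla^L\mu,f\rangle+C^L\Delta n^{-1/4}.$$

By the choice of $L$, we have $C^Ln^{-1/4}\le\varepsilon^L$. Inserting (5) and (7) gives

$$cn^{-1/2}\{\varepsilon(1-\sqrt\varepsilon)\rho\}^L\le C\Delta\{\varepsilon(1+C\varepsilon)\sqrt\rho\,\}^L .$$

Take $\varepsilon$ so small that $(1-\sqrt\varepsilon)/(1+C\varepsilon)\ge\bar\rho^{-1/4}$. Then

$$\Delta\ge cn^{-1/2}\bar\rho^{\,L/4}.$$

Since $L\ge\delta_0\log n-2$, part (b) holds with any $\delta<(\delta_0/4)\log\bar\rho$. $\square$

## E Proof of Proposition 3

Let $\Omega=\sum_k\kappa_kD_k$ and $W=\Omega\otimes I$. Write $Y_a$ for the $n_0\times q$ data matrix of copy $a$. The weighted criterion separates over pairs of traits, so

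$$S=N^{-1}\sum_aY_a^\top BY_a$$

for a symmetric matrix $B$ that does not depend on $q$. When $q=1$, this estimator is efficient at $\kappa$. Hence $2\operatorname{tr}(B\Omega B\Omega)/N=Z^{-2}=2/n_*$.

For $\theta\in\Theta(\kappa)$, the stacked rows of $Y_a\Sigma_G^{-1/2}$ have covariance at most $\Omega\otimes I$. For symmetric $M$, it follows that

$$\mathbb E\langle M,\Xi\rangle^2\le\frac2N\operatorname{tr}(B\Omega B\Omega)\|M\|_F^2=\frac2{n_*}\|M\|_F^2 .$$

The covariance on the right corresponds to $\Phi(M)=\{\operatorname{tr}(M)I+M^\top\}/n_*$, which has norm $(q+1)/n_*$. Thus $\rho(\theta,W)\le(q+1)/n_*$ throughout $\Theta(\kappa)$. Part (a) follows from Proposition 1, with $A$ enlarged if necessary.

If $\Sigma_k=\kappa_kI$ for all $k$, then $W=V_\theta$ and equality holds above. By invariance of the index, $\rho(\theta)=(q+1)/n_*$ whenever $\Sigma_k=\kappa_k\Sigma_G$ for all $k$.

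For part (b), take the center $\Sigma_G=I$ and $\Sigma_k=(1-3r)\kappa_kI$ for $k\ne1$. For small $r$, we have $\mathcal B(\theta,r)\subseteq\Theta(\kappa)$. The ratio $n_*/n$ is continuous in $\kappa$ and does not depend on $N$ or $q$. So for small $r$, the index at this center stays above a constant greater than one. Proposition 2(b) completes the proof. $\square$
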